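\documentclass[fleqn,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\medskip\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{The Limits of Redistribution in Sequential Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group that takes efficient decisions by means of a Groves mechanism usually has to throw some money away. Apt and Markakis showed that this waste can be reduced when the players bid one after another and follow so-called optimal strategies. These strategies need not form an equilibrium.

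We determine which savings can be guaranteed in equilibrium. Assume finitely many decisions, quasi-linear utilities, private values and convex type sets. We prove that a bound on the waste can be met by an efficient Bayesian equilibrium under every common prior if and only if a Groves mechanism meets it. The game may have any number of stages and may be tailored to the prior, and it suffices to consider almost independent priors with finite support. If each player has a least type, the equivalence also holds under ex post individual rationality. So, in the worst case over priors, no efficient mechanism improves on a worst-case optimal or welfare undominated Groves mechanism. For the expected waste we prove a similar result arbitrarily near each atomless independent prior with compact convex support, although under the independent prior itself the waste can be zero.

Optimal strategies behave in the opposite way. With at least three players and bounded type sets there is a feasible Groves mechanism in which, when it is played sequentially, they lead to no waste at all.
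\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Motivation}

Consider a group of agents who jointly own an object and want to hand it to the member who needs it most. Payments can make the members reveal their valuations. But there is no seller to collect them, so any money that cannot be given back is lost. The same difficulty arises when the group has to decide on a public project. We call the lost money the \emph{waste}.

On convex type sets only Groves mechanisms take efficient decisions in dominant strategies \cite{Hol79}, and as a rule they cannot avoid waste \cite{GL79,Wal80}. A large literature therefore seeks the Groves mechanisms that waste least. It includes the Bailey-Cavallo mechanism \cite{Bai97,Cav06}, the worst-case optimal auctions of \cite{GC09,Mou09}, the optimal-in-expectation mechanisms of \cite{GC10}, the undominated mechanisms of \cite{ACGM08,GMAC13} and, most recently, the public project mechanisms of \cite{Guo26}.

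All the optimality results in this literature concern dominant strategies. It is natural to ask whether the waste they identify belongs to the decision problem or only to this way of solving it.

\subsection{Sequentiality}

Apt and Markakis \cite{AM08} proposed to escape these results by letting the players bid publicly, one after another. For the Vickrey and Bailey-Cavallo auctions they found strategies that never waste more than truth-telling and sometimes waste less. The public project problem was treated likewise in \cite{AE08}. The strategies used there are \emph{optimal}: each bid is a best response if the later bids are regarded as fixed. As pointed out in \cite{AM08}, they do not form a Nash equilibrium, since a player can exploit the reactions of those who follow him.

There are good reasons to expect that the savings can also be had in equilibrium, once the players share a prior. If the types are independent, the waste can be reduced to zero by the mechanism of d'Aspremont and G\'erard-Varet \cite{AGV79}, or by the sequential mechanism of Cr\'emer and Riordan \cite{CR85}. With at least three players and fixed finite type sets, zero waste is attainable for an open and dense set of beliefs \cite{ACG90}. There are exceptional beliefs, see \cite{ACG90,ACG04}. These papers ask whether the waste can be zero. Our question is how large it can be forced to be.

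\subsection{Results}

We show that it can be forced to be exactly as large as in Groves mechanisms. Throughout, there are finitely many decisions and the type sets are convex. Prescribe for each type vector a compact interval in which the waste has to lie. Our main result, Theorem~\ref{thm:main}, states that the following are equivalent:
\begin{itemize}
\item some Groves mechanism meets this requirement;
\item for each common prior with finite support, some game has an efficient Bayesian equilibrium that meets it.
\end{itemize}
The designer may know the prior, use any extensive form and any transfers, and select the equilibrium. The priors that defeat him can be taken arbitrarily close to independent ones.

Thus every lower bound on the waste of Groves mechanisms, present or future, applies to all efficient equilibria in the worst case over priors. For example, in a single item auction with $n$ bidders the least fraction of the Vickrey revenue that has to be wasted in the worst case remains $(n-1)/(2^{n-1}-1)$. Also, no game can guarantee in equilibrium the improvement over the Bailey-Cavallo mechanism found in \cite{AM08}.

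If each player has a least type, the equivalence persists under ex post individual rationality, and the lower bounds then hold on open sets of priors. We also treat the expected waste. Every atomless independent prior with compact convex support has arbitrarily small perturbations under which the least expected waste of an efficient equilibrium without deficit is arbitrarily close to that of Groves mechanisms.

We then return to optimal strategies and find the other extreme. For at least three players and bounded type sets we construct a feasible Groves mechanism in which optimal strategies yield zero waste. Under any independent prior with finite support they can be chosen to form an equilibrium. So the main result needs both the equilibrium requirement and the correlation.

The closest earlier result of this kind is due to Bergemann and Morris \cite{BM05}. They proved that Bayesian implementation for all beliefs is equivalent to ex post implementation when transfers are unrestricted. Under budget balance they obtained the equivalence in special cases and gave a counterexample with finitely many types. We show that no such counterexample exists for convex type sets and utilities affine in the player's own type, even with interdependent values and only common priors. Chung and Ely \cite{CE07} gave a related foundation for dominant strategies in revenue maximization, using beliefs that need not come from a common prior. The equivalence of Gershkov et al.\ \cite{GGKMS13} concerns independent one-dimensional types and does not preserve the budget ex post.

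Three known ideas enter the proofs. Adding up incentive constraints with suitable weights goes back to \cite{AGV79}. That money must be destroyed when the deviations of different players look alike is familiar from \cite{Hol82} and \cite{KS08}. Small steps along a segment of types underlie \cite{Hol79}. The new ingredient is a construction that realizes \emph{any} dual solution of the linear program for Groves mechanisms by such deviations, under a single common prior.

Sections~\ref{sec:prelim} and \ref{sec:seq} contain the definitions. The priors are constructed in Section~\ref{sec:priors} and applied in Sections~\ref{sec:worst} and \ref{sec:exp}. Optimal strategies are the subject of Section~\ref{sec:opt}, interdependent values of Section~\ref{sec:inter}, and open problems of Section~\ref{sec:final}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Decision problems}

There are $n\ge2$ players and a finite set $D$ of \term{decisions}. A \term{type} of player $i$ is a vector $\theta_i\in\R^D$. If decision $d$ is taken and he receives the amount $t_i$, called his \term{tax}, then his utility is $\theta_i(d)+t_i$. We assume that each type set $\Theta_i\subseteq\R^D$ is convex and has at least two elements, and put $\Theta:=\Theta_1\times\dots\times\Theta_n$. Multi-unit auctions, unrestricted combinatorial auctions, public projects and the purchase of a path in a network all have this form. We write $\|\cdot\|$ for the maximum norm.

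Let
\[
W(\theta):=\max_{d\in D}\sum_{i=1}^n\theta_i(d).
\]
A decision attaining the maximum is \term{efficient}. The \term{waste} is $S:=-\sum_i t_i$. So when the decision is efficient, the social welfare is $W-S$. A mechanism is \term{feasible} if always $S\ge0$.

A \term{waste bound} $B$ assigns to each $\theta\in\Theta$ a nonempty compact interval $B(\theta)$. A mechanism \term{meets} $B$ if $S(\theta)\in B(\theta)$ wherever it is defined. Typical choices are $[0,\lambda]$ and $[0,\lambda W(\theta)]$. Intervals with negative numbers allow a deficit.

\subsection{Groves mechanisms}

A \term{Groves mechanism} $(f,h)$ takes an efficient decision $f(\theta)$ for the announced types and uses the taxes
\[
t_i(\theta):=\sum_{j\ne i}\theta_j(f(\theta))+h_i(\theta_{-i}),
\]
where the functions $h_i$ are arbitrary. Truth-telling is then a dominant strategy. It gives player $i$ the utility $W(\theta)+h_i(\theta_{-i})$, and the waste is
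\begin{equation}\label{eq:groves}
S(\theta)=-(n-1)W(\theta)-\sum_{i=1}^n h_i(\theta_{-i}).
\end{equation}
A feasible Groves mechanism is \term{welfare undominated} if no feasible Groves mechanism has a waste that is nowhere larger and somewhere smaller.

\subsection{A compactness lemma}

A \term{grid} is a product $A=A_1\times\dots\times A_n$ of nonempty finite sets $A_i\subseteq\Theta_i$. For a product set $X\subseteq\Theta$ let $V(X)$ be the linear space of the functions on $X$ of the form $\sum_i h_i(\theta_{-i})$. Part (i) below is the classical test for budget balance, see \cite{Wal80}.

\begin{lemma}\label{lem:compact}
\mbox{}
\begin{enumerate}
\item $G\in V(X)$ iff for all $\theta,\theta'\in X$
\[
\sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}G(\theta'_I,\theta_{-I})=0.
\]
\item Let $\Gamma:\Theta\to\R$ and let $B$ be a waste bound. Suppose that for each grid $A$ some $G\in V(A)$ satisfies $-\Gamma(\theta)-G(\theta)\in B(\theta)$ on $A$. Then some $G\in V(\Theta)$ satisfies this on $\Theta$.
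\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $G$ does not depend on $\theta_i$, then the terms for $I$ and $I\cup\{i\}$, where $i\notin I$, cancel. Conversely, fix $\theta'$ and solve the equation for the term with $I=\emptyset$. Each remaining term ignores some coordinate of $\theta$.

(ii) The functions $G$ with $-\Gamma(\theta)-G(\theta)\in B(\theta)$ for all $\theta$ form a product of compact intervals. For each grid $A$, those whose restriction lies in $V(A)$ form a nonempty closed subset. Finitely many grids are contained in a common one, so by Tychonoff's theorem some $G$ lies in all these subsets. By (i), $G\in V(\Theta)$.
\end{proof}

\section{Sequential mechanisms}
\label{sec:seq}

In the \term{sequential version} of a Groves mechanism the players publicly announce one type each, in the order $1,\dots,n$. Our lower bounds cover much more. By a \term{sequential mechanism} we mean any game in extensive form whose plays end with a decision and a vector of taxes. It may involve chance moves, simultaneous moves and private messages.

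The types are drawn from a common prior and each player learns his own. A \term{finite prior} is a distribution whose support is a grid $T$. It is \term{$\varepsilon$-independent} if at each point of $T$ it is between $1-\varepsilon$ and $1+\varepsilon$ times some fixed product distribution on $T$.

A vector of possibly mixed strategies determines an \term{outcome} $(q,t)$. Here $q(\theta)$ is the distribution of the decision and $t(\theta)$ is the vector of expected taxes when the types are $\theta$. We put
\[
u_i(\theta):=q(\theta)\cdot\theta_i+t_i(\theta),\qquad S(\theta):=-\sum_i t_i(\theta).
\]
The outcome is \term{efficient} if each $q(\theta)$ is concentrated on efficient decisions. It is \term{individually rational} if $u_i(\theta)\ge0$ for all $i$ and $\theta$.

A player of type $x$ can always copy the plan of type $x'$. So in each Bayesian equilibrium, for all $i$, $x$ and $x'$,
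\begin{equation}\label{eq:bic}
\Ex\big[u_i(x,\theta_{-i})\mid\theta_i=x\big]\ge
\Ex\big[q(x',\theta_{-i})\cdot x+t_i(x',\theta_{-i})\mid\theta_i=x\big].
\end{equation}
We call any outcome that satisfies (\ref{eq:bic}) an \term{equilibrium outcome}. Each of them arises in a game, namely the one in which the types are announced simultaneously. Truth-telling in a Groves mechanism, or in its sequential version, yields an equilibrium outcome under every prior.

Priors with infinite support occur only in Sections~\ref{sec:priors} and \ref{sec:exp}. They will be equivalent to product measures. For them we assume that outcomes are measurable and taxes integrable, and we need the above conditions only almost everywhere.

Given an efficient outcome, put
\[
y_i(\theta):=u_i(\theta)-W(\theta).
\]
In a Groves mechanism $y_i=h_i$. In general $y_i$ may depend on $\theta_i$, but as in (\ref{eq:groves}) we have
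\begin{equation}\label{eq:sum}
S=-(n-1)W-\sum_{i=1}^n y_i.
\end{equation}

\begin{lemma}\label{lem:ic}
Let $(q,t)$ be an efficient equilibrium outcome and put
\[
\ell(x,x',\theta_{-i}):=\big(q(x,\theta_{-i})-q(x',\theta_{-i})\big)\cdot(x-x').
\]
Then $\ell\ge0$ and
\[
\Ex\big[y_i(x',\theta_{-i})-y_i(x,\theta_{-i})\mid\theta_i=x\big]\le\Ex\big[\ell(x,x',\theta_{-i})\mid\theta_i=x\big].
\]
\end{lemma}

\begin{proof}
Suppress $\theta_{-i}$. By efficiency
\[
W(x)\ge W(x')+q(x')\cdot(x-x'),\qquad W(x')\ge W(x)-q(x)\cdot(x-x').
\]
Adding these gives $\ell\ge0$. Type $x$ obtains $y_i(x)+W(x)$ from his own plan. From the plan of $x'$ he obtains $y_i(x')+W(x')+q(x')\cdot(x-x')$, which by the second inequality is at least $y_i(x')+W(x)-\ell$. Now apply (\ref{eq:bic}).
\end{proof}

\section{A family of correlated priors}
\label{sec:priors}

Fix a grid $A$ and a product distribution $\mu=\mu_1\otimes\dots\otimes\mu_n$ with support $A$. For functions on $A$ let $E_i$ denote averaging over coordinate $i$ with respect to $\mu_i$, and let $\langle\rho,G\rangle:=\sum_{a\in A}\mu(a)\rho(a)G(a)$. A function $\rho$ is orthogonal to $V(A)$ iff $E_i\rho=0$ for all $i$.

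The idea of the construction is as follows. Take such a $\rho$ and the prior $(1+c\rho)\mu$, where $c>0$ is small. If a player redraws his type from $\mu_i$ before he plays, the distribution of the types that are acted upon becomes $\mu$, no matter who he is. So payments between the players cannot discourage all these deviations together. However, redrawing is a big lie, and it is already discouraged by the wrong decisions it causes. We therefore cut it into many small lies, told by rare intermediate types, whose total cost is negligible. The beliefs of these types have to be chosen so that the deviations of different players remain indistinguishable.

\subsection{Labels}

Fix an integer $K\ge1$ and $\eta>0$ with $K\eta\le\frac12$. The \term{labels} of player $i$ are the elements of $A_i$ and the triples $(a,b,k)$ with $a,b\in A_i$ and $1\le k\le K$. The case $a=b$ is included. Each pair $a,b$ determines a path of labels
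\[
z^{ab}_0:=a,\qquad z^{ab}_k:=(a,b,k)\ \ (1\le k\le K),\qquad z^{ab}_{K+1}:=b.
\]
The \term{position} of $z^{ab}_k$ is $a+\frac{k}{K+1}(b-a)$, which lies in $\Theta_i$ by convexity. We give the labels the weights
\[
m_i(a):=\mu_i(a),\qquad m_i(a,b,k):=\eta\,\mu_i(a)\mu_i(b),
\]
whose sum is $1+K\eta$. A function $e:A_i\to\R$ with $\mu_i$-mean $\bar e$ is extended to all labels by
\[
(J_ie)(a):=e(a),\qquad (J_ie)(a,b,k):=\bar e+(1-\eta)^{-k}\,(e(a)-\bar e).
\]
The operator $J_i$ is linear and preserves constants. Since $(1-\eta)^{-K}\le2$, we have $\|J_ie\|\le3\|e\|$.

\begin{lemma}\label{lem:flow}
For all $e:A_i\to\R$ and all functions $g$ on the labels of player $i$
\begin{align*}
&\sum_{a,b\in A_i}\mu_i(a)\mu_i(b)\sum_{k=0}^{K}(J_ie)(z^{ab}_k)\,\big[g(z^{ab}_{k+1})-g(z^{ab}_k)\big]\\
&\qquad=-\sum_z m_i(z)\,\big(J_i(e-\bar e)\big)(z)\,g(z).
\end{align*}
\end{lemma}

\begin{proof}
Both sides are linear in $e$, so two cases suffice.

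\medskip\noindent\emph{Case 1} $e$ is constant.

The inner sum telescopes to a multiple of $g(b)-g(a)$, so both sides vanish.

\medskip\noindent\emph{Case 2} $\bar e=0$.

Then $(J_ie)(z^{ab}_k)=(1-\eta)^{-k}e(a)$ for $0\le k\le K$. The coefficient of $g(a,b,k)$ on the left is
\[
\mu_i(a)\mu_i(b)\,e(a)\big[(1-\eta)^{-(k-1)}-(1-\eta)^{-k}\big]=-m_i(a,b,k)\,(J_ie)(a,b,k).
\]
For $a'\in A_i$, the paths that start at $a'$ contribute $-\mu_i(a')e(a')$ to the coefficient of $g(a')$. The paths that end at $a'$ contribute $\mu_i(a')(1-\eta)^{-K}\bar e=0$.
\end{proof}

Taking $g=1$ we get
\begin{equation}\label{eq:mean}
\sum_z m_i(z)\,(J_ie)(z)=(1+K\eta)\,\bar e.
\end{equation}
For $\rho:A\to\R$ let $J\rho$ be the result of applying $J_i$ in coordinate $i$, for every $i$. Then $J\rho=\rho$ on $A$ and $\|J\rho\|\le3^n\|\rho\|$.

\subsection{The main inequality}

We now turn labels into types. To each label $z$ of player $i$ attach a Borel set $C_z\subseteq\Theta_i$ and a probability measure $\kappa_z$ on $C_z$. We require that
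\begin{itemize}
\item the sets $C_z$ of each player are pairwise disjoint,
\item for $a\in A_i$, all points of $C_a$ are within distance $\gamma$ of $a$,
\item for a triple $z$, all points of $C_z$ are within distance $\delta$ of the position of $z$.
\end{itemize}
Since a type determines its label, functions of labels are also functions of types. We write $m_i$ also for the measure $\sum_z m_i(z)\kappa_z$, and put $m:=m_1\otimes\dots\otimes m_n$.

Let $\rho:A\to\R$ have $\mu$-mean zero, let $0<\varepsilon<1$, and put
\begin{equation}\label{eq:prior}
c:=\frac{\varepsilon}{1+3^n\|\rho\|},\qquad \varphi:=1+c\,J\rho,\qquad p:=\frac{\varphi\,m}{(1+K\eta)^n}.
\end{equation}
Then $1-\varepsilon\le\varphi\le1+\varepsilon$, and by (\ref{eq:mean}) $p$ is a probability measure. If $E_i\rho=0$ for all $i$, then (\ref{eq:mean}) also shows that any $n-1$ of the types are independent under $p$. Note that $c$ does not depend on $K$, $\eta$, $\gamma$ or $\delta$.

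Let $\Delta$ be the largest distance between two points of the same set $A_i$, and put
\[
\Lambda:=\frac{2\Delta}{K+1}+4\gamma+4K\delta.
\]

\begin{lemma}\label{lem:key}
Every efficient equilibrium outcome under $p$ satisfies, for all $i$,
\[
\int J(\rho-E_i\rho)\;y_i\,dm\ \ge\ -\frac{2^n\Lambda}{c}.
\]
\end{lemma}

\begin{proof}
Fix $a,b\in A_i$ and write $z_k:=z^{ab}_k$. Draw types $x_0,\dots,x_{K+1}$ independently, $x_k$ from $\kappa_{z_k}$. The belief of type $x_k$ is proportional to $\varphi(z_k,\cdot)\,m_{-i}$. Since $\ell\ge0$ and $\varphi\le2$, Lemma~\ref{lem:ic} gives
\begin{equation}\label{eq:step}
\begin{split}
&\int\varphi(z_k,\theta_{-i})\big[y_i(x_{k+1},\theta_{-i})-y_i(x_k,\theta_{-i})\big]\,dm_{-i}\\
&\qquad\le2\int\ell(x_k,x_{k+1},\theta_{-i})\,dm_{-i}.
\end{split}
\end{equation}

We first bound the sum of the right sides. Fix $\theta_{-i}$ and put $q_k:=q(x_k,\theta_{-i})$. Let $\xi_k$ be the difference between $x_k$ and the position of $z_k$. Then
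\begin{align*}
\sum_{k=0}^K\ell(x_k,x_{k+1},\theta_{-i})
&=(q_{K+1}-q_0)\cdot\frac{b-a}{K+1}+\sum_{k=0}^K(q_{k+1}-q_k)\cdot(\xi_{k+1}-\xi_k)\\
&\le\frac{2\Delta}{K+1}+2\,(2\gamma+2K\delta)=\Lambda,
\end{align*}
because each $q_k$ is a probability vector. The total mass of $m_{-i}$ is at most $2^{n-1}$. So the right sides of (\ref{eq:step}) add up to at most $2^n\Lambda$.

Now sum (\ref{eq:step}) over $k$, take the expectation over $x_0,\dots,x_{K+1}$, and average over $a$ and $b$ with the weights $\mu_i(a)\mu_i(b)$. For fixed $\theta_{-i}$ the integrand on the left is the left side of Lemma~\ref{lem:flow}, where $e$ is the restriction of $\varphi(\cdot,\theta_{-i})$ to $A_i$ and $g(z):=\int y_i(x,\theta_{-i})\,d\kappa_z(x)$. Indeed, operators acting on different coordinates commute, so
\[
J_ie=\varphi(\cdot,\theta_{-i}),\qquad J_i(e-\bar e)=c\,\big(J(\rho-E_i\rho)\big)(\cdot,\theta_{-i}).
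\]
Hence $-c\int J(\rho-E_i\rho)\,y_i\,dm\le2^n\Lambda$.
\end{proof}

For finite priors we use this inequality in the following form. It is essential that $T$ is chosen before $M$.

\begin{lemma}\label{lem:finite}
Suppose that $|A_i|\ge2$ for all $i$, that $\rho$ has mean zero and that $0<\varepsilon<1$. There is a grid $T$ with $A_i\subseteq T_i\subseteq\mathrm{conv}\,A_i$ such that for each $M>0$ some $\varepsilon$-independent prior with support $T$ has the following properties.
\begin{enumerate}
\item Each efficient equilibrium outcome with $|y_i|\le M$ on $T$ for all $i$ satisfies $\sum_i\langle\rho-E_i\rho,y_i\rangle>-1$.
\item If $E_i\rho=0$ for all $i$, then any $n-1$ types are independent, and each efficient equilibrium outcome with $|\sum_iy_i|\le M$ on $T$ satisfies $\langle\rho,\sum_iy_i\rangle>-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\gamma=0$. Choose $K$, and then $\delta>0$, so that $n2^n\Lambda/c\le\frac12$. Let $C_a:=\{a\}$. For a triple $z$ let $C_z$ consist of one point of $\mathrm{conv}\,A_i$ within distance $\delta$ of the position of $z$. Since $\mathrm{conv}\,A_i$ has no isolated points, all these sets can be taken disjoint. This determines $T$, independently of $\eta$.

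By Lemma~\ref{lem:key} the function $F:=\sum_iJ(\rho-E_i\rho)\,y_i$ satisfies $\int F\,dm\ge-\frac12$ under the prior (\ref{eq:prior}). The part of this integral over $A$ equals $\sum_i\langle\rho-E_i\rho,y_i\rangle$. In both (i) and (ii) we have $|F|\le2n3^n\|\rho\|M$, while $m(T\setminus A)=(1+K\eta)^n-1$. So for small enough $\eta$ the remaining part is less than $\frac12$ in absolute value.
\end{proof}

\section{Worst-case waste}
\label{sec:worst}

We can now establish the main result.

\begin{theorem}\label{thm:main}
Let $B$ be a waste bound and $0<\varepsilon<1$. The following statements are equivalent.
\begin{enumerate}
\item Some Groves mechanism meets $B$.
\item Under each finite prior some efficient equilibrium outcome meets $B$.
\item Under each $\varepsilon$-independent finite prior for which any $n-1$ types are independent, some efficient equilibrium outcome meets $B$.
\end{enumerate}
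\end{theorem}

\begin{proof}
Clearly (i) implies (ii) and (ii) implies (iii). Suppose that (i) fails. By (\ref{eq:groves}) and Lemma~\ref{lem:compact}(ii) with $\Gamma=(n-1)W$, there is a grid $A$ for which the set
\[
X:=\{G:A\to\R\ \mid\ -(n-1)W(a)-G(a)\in B(a)\mbox{ for all }a\in A\}
\]
is disjoint from $V(A)$. This remains so for larger grids, so we may assume that $|A_i|\ge2$ for all $i$. Let $\mu$ be uniform on $A$. Since $X$ is compact and convex and $V(A)$ is a subspace, there is a $\rho$ orthogonal to $V(A)$ such that
\begin{equation}\label{eq:sep}
\langle\rho,G\rangle\le-1\quad\mbox{for all }G\in X.
\end{equation}
In particular $E_i\rho=0$ for all $i$.

Take the grid $T$ of Lemma~\ref{lem:finite}. As $T$ is finite, by (\ref{eq:sum}) there is an $M$ such that $|\sum_iy_i|\le M$ on $T$ for every efficient outcome that meets $B$. Consider the prior that the lemma provides for this $M$. It is of the kind described in (iii). If an efficient equilibrium outcome under it met $B$, then by (\ref{eq:sum}) the restriction of $\sum_iy_i$ to $A$ would belong to $X$. Then Lemma~\ref{lem:finite}(ii) would contradict (\ref{eq:sep}). So (iii) fails.
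\end{proof}

The proof puts no bound on the individual taxes, and no regularity of $B$ is needed.

Redistribution mechanisms are often also required to be individually rational. Call $o_i\in\Theta_i$ a \term{least type} if $o_i(d)\le\theta_i(d)$ for all $\theta_i\in\Theta_i$ and $d\in D$. In auctions the zero valuation is a least type.

\begin{theorem}\label{thm:ir}
Suppose that each player has a least type. Let $B$ be a waste bound and $0<\varepsilon<1$. Some individually rational Groves mechanism meets $B$ iff under each $\varepsilon$-independent finite prior some efficient, individually rational equilibrium outcome meets $B$.
\end{theorem}

\begin{proof}
Only the `if' part needs a proof. Fix a grid $A$ with $o_i\in A_i$ and $|A_i|\ge2$, and a product distribution $\mu$ with support $A$. Let $Y$ be the set of the tuples $y=(y_1,\dots,y_n)$ of functions on $A$ such that for all $a\in A$
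\begin{equation}\label{eq:Y}
y_i(a)\ge-W(a)\ \mbox{ for all }i,\qquad -(n-1)W(a)-\sum_iy_i(a)\in B(a).
\end{equation}
These conditions imply $y_i(a)\le-\min B(a)$. So $Y$ is compact and convex. It is nonempty by the assumption applied to the prior $\mu$.

Put $L(y):=\sum_i(y_i-E_iy_i)$. We claim that $L(y)=0$ for some $y\in Y$. Otherwise some $\rho$ satisfies
\[
\sum_i\langle\rho-E_i\rho,y_i\rangle=\langle\rho,L(y)\rangle\le-1\quad\mbox{for all }y\in Y.
\]
Subtracting a constant, we may assume that $\rho$ has mean zero. Take the grid $T$ of Lemma~\ref{lem:finite}. Every efficient, individually rational outcome on $T$ that meets $B$ satisfies (\ref{eq:Y}) at all points of $T$. So its functions $y_i$ are bounded by a constant $M$ that depends only on $T$ and $B$, and their restrictions to $A$ form an element of $Y$. By assumption there is such an equilibrium outcome under the prior provided for this $M$. This contradicts Lemma~\ref{lem:finite}(i) and proves the claim.

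For $y\in Y$ with $L(y)=0$ put $h_i:=E_iy_i$. Then $h_i$ does not depend on $\theta_i$, and $\sum_ih_i=\sum_iy_i$. So the Groves mechanism given by $h$ meets $B$ on $A$. Moreover
\[
-E_iW\le h_i\le E_i(-\min B).
\]
Now let each $\mu_i$ tend to the point mass at $o_i$, and pass to a convergent subsequence of the tuples $h$. The limit meets $B$ on $A$ and satisfies there
\begin{equation}\label{eq:box}
-W(o_i,\theta_{-i})\le h_i(\theta_{-i})\le-\min B(o_i,\theta_{-i}).
\end{equation}

The intervals in (\ref{eq:box}) do not depend on $A$. So by Tychonoff's theorem, applied as in Lemma~\ref{lem:compact}, some $h$ meets $B$ and satisfies (\ref{eq:box}) on all of $\Theta$. Finally $W(\theta)\ge W(o_i,\theta_{-i})$, so $W+h_i\ge0$.
\end{proof}

By the genericity result of \cite{ACG90}, for $n\ge3$ the priors that rule out zero waste in Theorem~\ref{thm:main} have to be exceptional. Under individual rationality this is no longer so, and small errors do not help either.

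\begin{corollary}\label{cor:open}
Suppose that each player has a least type and that no individually rational Groves mechanism meets $B$. Then there are a grid $T$, a nonempty open set of priors with support $T$, and $\sigma>0$, such that under none of these priors does an individually rational outcome satisfy all of the following:
\begin{enumerate}
\item (\ref{eq:bic}) holds up to an error $\sigma$,
\item $q(\theta)\cdot\sum_i\theta_i\ge W(\theta)-\sigma$ on $T$,
\item $S(\theta)$ is within distance $\sigma$ of $B(\theta)$ on $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $p$ be a prior, with support $T$, under which the condition of Theorem~\ref{thm:ir} fails. If the claim were false, there would be such outcomes for a sequence of priors tending to $p$, with errors tending to $0$. Individual rationality bounds the taxes from below, and (iii) then bounds them from above. So a subsequence converges. Its limit is an efficient, individually rational equilibrium outcome under $p$ that meets $B$, which is impossible.
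\end{proof}

We give two applications. The first concerns the auction of $k<n$ identical units among bidders with unit demand and non-negative valuations. Let $R(\theta)$ be the Vickrey revenue, that is, $k$ times the $(k+1)$st highest valuation, and let
\[
\lambda^*:=\binom{n-1}{k}\Big/\sum_{j=k}^{n-1}\binom{n-1}{j}.
\]
Guo and Conitzer \cite{GC09} constructed an individually rational Groves mechanism with $0\le S\le\lambda^*R$, see also \cite{Mou09}.

\begin{corollary}\label{cor:auction}
For all $0\le\lambda<\lambda^*$ and $0<\varepsilon<1$ there is an $\varepsilon$-independent finite prior under which no sequential mechanism has an efficient Bayesian equilibrium with $0\le S\le\lambda R$ throughout the support.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to exclude Groves mechanisms. This is the bound of \cite{GC09,Mou09}, which we derive for completeness. Suppose that a Groves mechanism has $0\le S\le\lambda R$. Let $S_j$ be its average waste over the vectors with $j$ valuations equal to $1$ and the others equal to $0$. Then $S_j=0$ for $j\le k$ and $0\le S_j\le\lambda k$ for $j>k$. Since $R$ is also the waste of a Groves mechanism, $R-S\in V(\Theta)$. By Lemma~\ref{lem:compact}(i)
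\[
k\sum_{j>k}(-1)^{j-k-1}\binom nj=\sum_{j>k}(-1)^{j-k-1}\binom njS_j\le\lambda k\sum_{j>k,\ j-k\ \mathrm{odd}}\binom nj.
\]
By Pascal's rule the first sum is the numerator of $\lambda^*$ and the last sum is its denominator. So $\lambda\ge\lambda^*$.
\end{proof}

The second application is immediate from Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:undom}
Let $S_0$ be the waste of a welfare undominated Groves mechanism. Suppose that $0\le\beta\le S_0$ on $\Theta$ and $\beta\ne S_0$. Then there is a finite prior under which no sequential mechanism has an efficient Bayesian equilibrium with $0\le S\le\beta$ throughout the support.
\end{corollary}

The Bailey-Cavallo auction is welfare undominated, and so is the pivotal mechanism for the public project with equal cost shares \cite{ACGM08,GMAC13}. Take for $\beta$ the waste generated by the strategies of \cite{AM08} in the former, or of \cite{AE08} in the latter. We see that it is no accident that these strategies fail to be an equilibrium. No game achieves their savings, with efficient decisions, in equilibrium under all priors.

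\section{Expected waste}
\label{sec:exp}

One might hope that large waste is needed only at improbable type vectors. We show that this is not the case.

In this section each $\Theta_i$ is compact and convex, and $\nu_i$ is an atomless Borel probability measure with support $\Theta_i$. Put $\nu:=\nu_1\otimes\dots\otimes\nu_n$. Let $\OPT(\nu)$ be the infimum of $\int S\,d\nu$ over the feasible Groves mechanisms with bounded Borel functions $h_i$.

\begin{theorem}\label{thm:exp}
For each $0<\varepsilon<1$ there is a prior $p$ such that
\begin{enumerate}
\item $p$ has a density with respect to $\nu$ that lies between $1-\varepsilon$ and $1+\varepsilon$,
\item any $n-1$ types are independent under $p$,
\item each efficient, feasible equilibrium outcome under $p$ satisfies
\[
\int S\,dp\ge\OPT(\nu)-\varepsilon.
\]
\end{enumerate}
\end{theorem}

The bound is tight, since under every prior satisfying (i) the infimum of the expected waste of feasible Groves mechanisms is at most $(1+\varepsilon)\OPT(\nu)$. In contrast, under $\nu$ itself the waste can be zero \cite{AGV79}.

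\begin{proof}
Choose $0<\varepsilon'<\varepsilon$ with $(1-\varepsilon')(\OPT(\nu)-2\varepsilon')>\OPT(\nu)-\varepsilon$.

\medskip\noindent\emph{Step 1} A dual solution.

Choose $\gamma_0>0$ with $4n(n-1)\gamma_0\le\varepsilon'$. In each $\Theta_i$ take a maximal $\gamma_0$-separated set and assign each type to a nearest point of it. This gives a finite Borel partition into cells of positive measure, each within distance $\gamma_0$ of its centre. The centres form a grid $A^0$, which we weight by the measures of the cells. By linear programming duality
\begin{align*}
&\min\{\langle1,S\rangle\mid S\ge0,\ S+(n-1)W\in V(A^0)\}\\
&\qquad=\max\{(n-1)\langle\rho,W\rangle\mid\rho\perp V(A^0),\ \rho\ge-1\}.
\end{align*}
Call this value $v$.

Replacing a type vector by its vector of centres changes $W$ by at most $n\gamma_0$. Take functions $h_i$ that realize the minimum, extend them to be constant on products of cells, and subtract $(n-1)\gamma_0$ from each. The resulting Groves mechanism is feasible, and it shows that $\OPT(\nu)\le v+2n(n-1)\gamma_0$.

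Extend a maximizer $\rho$ to $\Theta$ in the same way. Since $\rho\ge-1$ and its mean is zero, $\int|\rho|\,d\nu\le2$. Hence
\begin{equation}\label{eq:dual}
(n-1)\int\rho\,W\,d\nu\ge v-2n(n-1)\gamma_0\ge\OPT(\nu)-\varepsilon'.
\end{equation}
From now on $\rho$ is fixed. Define $c$ by (\ref{eq:prior}), with $\varepsilon'$ in place of $\varepsilon$.

\medskip\noindent\emph{Step 2} The prior.

Refine the partitions so that all cells have diameter at most $\gamma$, and discard the cells of measure zero. Let $A_i$ contain one point of each remaining cell, and let $\mu_i(a)$ be the measure of the cell of $a$. As a function on $A$, $\rho$ has the same norm as before and satisfies $E_i\rho=0$ for all $i$. Since $\Delta$ is bounded by the largest diameter of a type set, we can choose $\gamma$, $K$ and $\delta$ so that $n2^n\Lambda/c\le\varepsilon'$.

Let $\eta$ be so small that, for each player $i$, $K\eta$ is less than each $\mu_i(a)$ and less than the $\nu_i$-measure of the $\delta$-ball around each position. Since $\nu_i$ is atomless, we can choose for the triples $z$, one by one, disjoint sets $C_z$ inside these balls with $\nu_i(C_z)=m_i(z)$. Let $C_a$ be what remains of the cell of $a$. Let $\kappa_z$ be $\nu_i$ conditioned on $C_z$.

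The prior $p$ of (\ref{eq:prior}) satisfies (ii). The density of $m_i$ with respect to $\nu_i$ is $m_i(z)/\nu_i(C_z)$ on $C_z$. It tends uniformly to $1$ as $\eta\to0$, so (i) holds for small $\eta$.

\medskip\noindent\emph{Step 3} The bound.

Summing Lemma~\ref{lem:key} over $i$ and using (\ref{eq:sum}) gives
\[
-\int(J\rho)\,S\,dm\ge(n-1)\int(J\rho)\,W\,dm-\varepsilon'.
\]
Since $E_i\rho=0$ for all $i$, each value of $J\rho$ is a value of $\rho$ multiplied by a factor between $1$ and $(1-\eta)^{-nK}$. So $-J\rho\le(1-\eta)^{-nK}$. As $S\ge0$ and $\varphi\ge1-\varepsilon'$, we obtain
\[
\int S\,dp\ge\frac{(1-\varepsilon')(1-\eta)^{nK}}{(1+K\eta)^n}\Big[(n-1)\int(J\rho)\,W\,dm-\varepsilon'\Big].
\]
The right side does not depend on the outcome. As $\eta\to0$ the integral in it tends to $\int\rho\,W\,d\nu$. By (\ref{eq:dual}) and the choice of $\varepsilon'$, (iii) holds for small $\eta$.
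\end{proof}

We have $\OPT(\nu)>0$ whenever no Groves mechanism has zero waste everywhere. To see this let $P:=\prod_i(\mathrm{id}-E_i)$, where $E_i$ now averages with respect to $\nu_i$. By (\ref{eq:groves}) each feasible Groves mechanism with bounded Borel $h_i$ satisfies
\[
(n-1)\int|PW|\,d\nu=\int|PS|\,d\nu\le2^n\int S\,d\nu.
\]
If the left side is zero, then $PW=0$ everywhere by continuity. Then $W=W-PW\in V(\Theta)$, so some Groves mechanism has zero waste.

\section{Optimal strategies}
\label{sec:opt}

We now return to the setting of \cite{AM08}. In the sequential version of a Groves mechanism a strategy of player $i$ maps the earlier bids and his own type to a bid. It is \term{optimal} if this bid always maximizes his utility against the earlier bids and every fixed vector of later bids. Truth-telling is optimal. A strategy of player $n$ is optimal if it always leads to a decision that is efficient for the earlier bids and his true type.

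For a single item and $n\ge3$, optimal strategies can remove the waste in a simple way. Run the Vickrey auction, with ties broken in favour of the earlier bidder, and pay player $1$ the second highest of the other bids. This is a feasible Groves mechanism. Let each player bid the maximum of his valuation and the earlier bids. This is optimal, as it never changes the winner. The bids are then non-decreasing, so both the price and the payment to player $1$ equal the bid of player $n-1$.

The next result shows that this is a general phenomenon. It applies, for instance, to the pivotal mechanism.

\begin{theorem}\label{thm:opt}
Let $n\ge3$, let the type sets be bounded, and let $(f,h)$ be a feasible Groves mechanism with bounded functions $h_i$. There is a feasible Groves mechanism $(f,h')$, with the same type sets, whose sequential version has the following properties.
\begin{enumerate}
\item Some vector of optimal strategies yields, for all $\theta$, an efficient decision and zero waste, and gives each player at least his utility under truth-telling in $(f,h)$.
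\item For each finite prior under which $\theta_1$ is independent of $\theta_{-1}$, some vector of optimal strategies yields, for all $\theta$, an efficient decision and zero waste, and is a Bayesian equilibrium. In it players $2,\dots,n$ respond best after every history, whatever the types of the later players.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be the waste of $(f,h)$ and let $\sigma$ be an upper bound on $S$. The last player will use a small change of his bid to put the earlier bids on record.

Take a countable base of nonempty relatively open subsets of $\Theta_n$. In each of them in turn choose a Cantor set that lies on a segment and is disjoint from those chosen before. This is possible because finitely many closed nowhere dense sets cannot cover a nonempty open set. Map each of these Cantor sets onto $\Theta\times[0,\sigma]$. We call their points \emph{codes}, and the image of a code its \emph{record}. So every record has codes arbitrarily close to every point of $\Theta_n$.

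For a code $b$ with record $(\theta',w)$ put $x:=\theta'_{-n}$ and
\begin{align*}
r_j&:=W(\theta')-W(x,b)+h_j(\theta'_{-j})+w_j\qquad(2\le j<n),\\
r_1&:=-(n-1)W(x,b)-h_n(x)-\sum_{j=2}^{n-1}r_j,
\end{align*}
where $w_2:=w$ and $w_j:=0$ for $j>2$. These numbers are bounded uniformly in $b$. Let $h'_n:=h_n$. For $j<n$ let $h'_j:=h_j$ if the last bid is not a code. If it is the code $b$, let
\[
h'_j(\theta_{-j}):=\begin{cases}r_j&\mbox{if }\theta_l=x_l\mbox{ for all }l\notin\{j,n\},\\-M&\mbox{otherwise,}\end{cases}
\]
where $M>0$ is a constant.

We check feasibility when the last bid is a code. If the earlier bids equal $x$, the waste is zero by (\ref{eq:groves}) and the definition of $r_1$. Otherwise $\theta_l\ne x_l$ for some $l<n$. Since $n\ge3$, there is a player $j<n$ other than $l$, and $h'_j=-M$ for him. All other terms of (\ref{eq:groves}) are bounded or increase the waste, so the waste is non-negative when $M$ is large enough.

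Fix a function $w:\Theta_1\to[0,\sigma]$. Let players $1,\dots,n-1$ bid truthfully. After the bids $x$, let player $n$ with type $\theta_n$ bid a code $b$ with record $(\theta',w(x_1))$, where $\theta':=(x,\theta_n)$. He chooses $b$ so close to $\theta_n$ that each decision efficient for $(x,b)$ is efficient for $\theta'$. This is possible because $D$ is finite. All these strategies are optimal, and the waste is zero after any bids $x$.

Put $d:=f(x,b)$. By the definition of $r_j$, and for player $1$ because the taxes sum to zero, the tax of player $j$ equals
\begin{equation}\label{eq:tax}
\sum_{l\ne j}\theta'_l(d)+h_j(\theta'_{-j})+
\begin{cases}S(\theta')-w(x_1)&\mbox{if }j=1,\\ w(x_1)&\mbox{if }j=2,\\0&\mbox{otherwise.}\end{cases}
\end{equation}
The first two terms are the taxes of $(f,h)$ at $\theta'$, for the efficient decision $d$.

(i) Take $w:=0$.

(ii) Take $w(x_1):=\Ex\,S(x_1,\theta_{-1})$, as in the mechanism of Cr\'emer and Riordan \cite{CR85}. Players $2,\dots,n$ cannot influence the last term of (\ref{eq:tax}). For player $1$ its expectation is zero, whatever his type and his bid. So each player $j<n$ maximizes his utility by making $d$ efficient for his true type and $\theta'_{-j}$, which truth-telling does. The strategy of player $n$ is optimal, and hence a best response.
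\end{proof}

The mechanism $(f,h')$ is discontinuous, and it need not be individually rational when the last player deviates. Its purpose is to locate the boundary of Theorem~\ref{thm:main}. For $n\ge3$ and bounded type sets all waste can be avoided if the first player disregards the reactions to his bid, or if his type is independent of the others. If he takes them into account, a slight correlation can bring all the waste back.

\section{Comments on interdependent values}
\label{sec:inter}

The proof of Theorem~\ref{thm:main} makes little use of efficiency or of private values. Let each $\Theta_i$ be a convex subset of a Euclidean space with at least two elements. Suppose that the value of decision $d$ for player $i$ is
\[
v_i(d,\theta)=\alpha_i(d,\theta_{-i})\cdot\theta_i+\beta_i(d,\theta_{-i}),
\]
where $\alpha_i$ is continuous in $\theta_{-i}$. Fix any decision rule $f:\Theta\to D$. Taxes make $f$ \term{ex post incentive compatible} if truth-telling is a best response to truth-telling at every type vector.

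\begin{theorem}\label{thm:inter}
Let $B$ be a waste bound. There are taxes on $\Theta$ that meet $B$ and make $f$ ex post incentive compatible iff for each finite prior there are taxes on its support that meet $B$ and make truth-telling a Bayesian equilibrium.
\end{theorem}

\begin{proof}
The `only if' part is clear. For the converse we use the theorem of Rochet \cite{Roc87}: for a single player with quasi-linear utility, a decision rule can be made incentive compatible by taxes iff it is cyclically monotone. This condition involves only finitely many types at a time. So the priors with support $T_i\times\{\theta_{-i}\}$ show that $f(\cdot,\theta_{-i})$ satisfies it for all $i$ and $\theta_{-i}$. Hence some taxes $g_1,\dots,g_n$ on $\Theta$ make $f$ ex post incentive compatible.

Given taxes $t$ that make truth-telling a Bayesian equilibrium, put $y_i:=t_i-g_i$ and $\Gamma:=\sum_ig_i$. Then $S=-\Gamma-\sum_iy_i$, which replaces (\ref{eq:sum}). Put $Q(\theta):=\alpha_i(f(\theta),\theta_{-i})$. Fix $\theta_{-i}$ and consider, under the taxes $g_i$, the loss of type $x$ from announcing $x'$ and the loss of type $x'$ from announcing $x$. Both are non-negative, and their sum is
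\[
\big(Q(x,\theta_{-i})-Q(x',\theta_{-i})\big)\cdot(x-x').
\]
In equilibrium the expected gain in $y_i$ from announcing $x'$ is at most the expectation of the first loss. So Lemma~\ref{lem:ic} holds with $Q$ in place of $q$.

The types used in Lemma~\ref{lem:finite} lie in the compact set $\prod_j\mathrm{conv}\,A_j$, on which $Q$ is bounded. So Lemma~\ref{lem:key} holds for them with $\Lambda$ multiplied by a constant that depends only on $A$ and the $\alpha_i$, and Lemma~\ref{lem:finite} remains valid. The proof of Theorem~\ref{thm:main}, with $\Gamma$ in place of $(n-1)W$, now yields functions $h_i(\theta_{-i})$ with $-\Gamma-\sum_ih_i\in B$ on $\Theta$. The taxes $g_i+h_i$ are as required.
\end{proof}

So in these environments the equivalence of Bergemann and Morris \cite{BM05} holds under budget balance and under every other waste bound.

\section{Final remarks}
\label{sec:final}

For convex type sets and efficient decisions we have identified all bounds on the waste that can be guaranteed in equilibrium under every finite common prior. They are the bounds met by Groves mechanisms. This justifies the usual restriction to Groves mechanisms in the study of redistribution, even for a designer who knows the prior and is free to let the players move sequentially.

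Our results concern the worst prior, or the worst small perturbation of an independent one. For many particular priors the waste can be lower. The densities in Theorem~\ref{thm:exp} vary on a fine scale, and we do not know how the least waste depends on a bound on their derivatives.

We also kept the decisions efficient, apart from the small errors allowed in Corollary~\ref{cor:open}, or fixed, as in Theorem~\ref{thm:inter}. A mechanism may do better by deliberately taking wrong decisions in order to save money. We have not determined the best welfare guarantee of such mechanisms under all common priors.

Finally, it would be interesting to know for which decision problems the conclusion of Theorem~\ref{thm:opt}(i) can be reached by a continuous and individually rational mechanism, as it can for a single item.

\end{document}
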